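# HIGHER-ORDER AND GAP-FREE SEMISMOOTHNESS OF SPECTRAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^n\to\mathbb R$ be symmetric and let $\lambda(X)$ be the eigenvalue vector of a real symmetric matrix $X$. Qi and Yang proved that $f\circ\lambda$ is $SC^1$ if and only if $f$ is. We extend this theorem to derivatives of every order and make it quantitative. (a) The $k$th derivative of $f\circ\lambda$ is locally Lipschitz and semismooth, or semismooth of order $\rho\le1$, exactly when that of $f$ is. Sufficiency also holds for the roots of any $C^\infty$ family of real-rooted monic polynomials. (b) For matrices and $0<\rho\le1$, the best constants in the global $\rho$-order semismoothness inequalities at $X$ and at $\lambda(X)$ agree up to a factor depending only on $n$ and $k$, however close the eigenvalues are. (c) For the gradient, the optimal factor has exact order $\sqrt n$. For $k\ge2$ we show that its order is at least $\sqrt n$.

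**Key words.** spectral function, semismooth function, higher-order derivative, eigenvalue gap, hyperbolic polynomial

**AMS subject classifications.** 49J52, 15A18, 26C10, 90C30

## 1. Introduction

Many functions of eigenvalues used in matrix optimization have only finitely many derivatives. Newton-type methods can still converge quickly if the last derivative is semismooth, and the constant in the semismoothness inequality controls the error of a Newton step. We ask at which orders of differentiation semismoothness passes from vectors to matrices, and what happens to the constant.

Let $\mathcal S^n$ denote the real symmetric $n\times n$ matrices with the Frobenius norm, and let $\lambda(X)$ list the eigenvalues of $X$ in nonincreasing order. A permutation-invariant, or *symmetric*, function $f$ on $\mathbb R^n$ defines the *spectral function* $F=f\circ\lambda$. We call a function $LC^k$ if it is $C^k$ with a locally Lipschitz $k$th derivative, and $SC^k$ if that derivative is also semismooth.

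Classical smoothness is well understood. Lewis [14] and Lewis and Sendov [15] computed the gradient and Hessian of $F$. The work of Ball [2], Sylvester [22], and Šilhavý [19] shows that $F$ is $C^k$ exactly when $f$ is; see also [12, 18].

For semismoothness, Sun and Sun [20] treated the eigenvalues themselves. Qi and Yang [17, Prop. 4.5] proved that $F$ is $SC^1$ exactly when $f$ is, and that order $\rho$ for $\nabla f$ gives order $\min\{1,\rho\}$ for $\nabla F$. Löwner operators are covered in [7] and, on Euclidean Jordan algebras, in [21]. The closest later result is that of Ding, Sun, Sun, and Toh [10], who replace $\nabla F$ by a general spectral operator. Twice epi-differentiability is characterized in [9]. Locally Lipschitz tame maps are always semismooth [4], but this requires tameness and does not give strong semismoothness.

Two questions remain. First, $D^kF$ is not a spectral operator when $k\ge2$, so [10, 17] do not apply to it. Proposition 3.3 proves the equivalence for every $k$. Its sufficiency part holds for any smooth family of real-rooted polynomials, and thus for the eigenvalues of every hyperbolic polynomial [3].

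Second, the estimates in [10, 17] are made in neighborhoods that keep the distinct eigenvalues of $X$ apart, and they deteriorate as two eigenvalues approach each other. Let $\operatorname{ss}_\rho\Phi(x)\in[0,\infty]$ be the least $M$ such that

$$\|\Phi(y)-\Phi(x)-V(y-x)\|\le M\|y-x\|^{1+\rho}\qquad\text{for all }y\ne x,\ V\in\partial\Phi(y).$$

For symmetric $LC^k$ functions $f$ on $\mathbb R^n$ and $0<\rho\le1$, Proposition 4.3 gives

$$\operatorname{ss}_\rho D^kf(\lambda(X))\ \le\ \operatorname{ss}_\rho D^kF(X)\ \le\ \kappa(n,k)\,\operatorname{ss}_\rho D^kf(\lambda(X)).\tag{1}$$

The factor involves neither eigenvalue gaps nor a Lipschitz constant. In the setting of Qi and Yang, $k=1$, the best factor lies between two absolute multiples of $\sqrt n$ (Propositions 4.3 and 5.1). For $k\ge2$ we prove a lower bound of the same order but do not determine the exact growth. To our knowledge, neither the $SC^k$ equivalence for $k\ge2$ nor (1) for nonseparable $f$ and $k\ge1$ has appeared before.

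Several of our tools are borrowed. The auxiliary smoothness estimate in section 3 adapts the rescaling and splitting argument by which Parusiński and Rainer [16] proved Bronshtein's theorem [5]. Dividing roots by the parameter is a device from [1]. Induction on the matrix size, with extra parameters, block reduction, and subtraction of a Taylor polynomial, is used for $C^k$ regularity by Grabovsky, Hijab, and Rivin [12]. Symmetric mollification is used in [17].

Our notation is as follows. All spaces are finite-dimensional and Euclidean, and multilinear forms carry the operator norm. We put $\|f\|_{m,K}:=\max_{j\le m}\sup_K\|D^jf\|$. The set of permutation matrices is $\mathcal P$, the coordinate vectors are $e_i$, and $B_R$ is the closed ball of radius $R$ about the origin. $\operatorname{Diag}[x]$ is the diagonal matrix with diagonal $x$, and $\operatorname{diag}[X]$ is the diagonal of $X$. Constants $C$ may change from line to line.

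## 2. Miscellaneous

### 2.1. Basic concepts

For a locally Lipschitz map $\Phi$ with Clarke Jacobian $\partial\Phi$, put

$$r_\Phi(x,y):=\max_{V\in\partial\Phi(y)}\|\Phi(y)-\Phi(x)-V(y-x)\|.$$

The set $\partial\Phi(y)h$ does not change if a null set is ignored in the definition of $\partial\Phi$ [8, Prop. 2.6.4]. Hence a continuous bound on $\|\Phi(y)-\Phi(x)-D\Phi(y)(y-x)\|$, valid for almost all $y$ in an open set, bounds $r_\Phi(x,y)$ throughout that set.

**Definition 2.1.** *A locally Lipschitz map $\Phi$ is* semismooth *at $x$ if it is directionally differentiable there and $r_\Phi(x,x+h)=o(\|h\|)$. It is* $\rho$-order semismooth, *where $\rho>0$, if moreover $r_\Phi(x,x+h)=O(\|h\|^{1+\rho})$. Order $1$ is called* strong *semismoothness.*

These properties can be read from difference quotients. For fixed $x$, let

$$\Phi_t(h):=\frac{\Phi(x+th)-\Phi(x)}t,\qquad \Delta_\Phi(s,t):=\max_{\|h\|\le1}\|\Phi_t(h)-\Phi_s(h)\|.$$

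**Lemma 2.2.** *Let $\Phi$ be locally Lipschitz on the open ball of radius $t_0\le\infty$ about $x$.*

(a) *$\Phi$ is directionally differentiable at $x$ if and only if $\Delta_\Phi(s,t)\to0$ as $s,t\downarrow0$.*

(b) *Let $\omega\ge0$ be continuous and nondecreasing. Then $r_\Phi(x,x+h)\le\|h\|\,\omega(\|h\|)$ for $0<\|h\|<t_0$ if and only if*

$$\Delta_\Phi(s,t)\le\int_s^t\omega(\tau)\,\frac{d\tau}\tau\qquad(0<s<t<t_0).$$

*Proof.* For small $t$ the maps $\Phi_t$ have a common Lipschitz constant on the unit ball. Pointwise convergence there is therefore uniform, which gives (a).

Fix $\|h\|\le1$. By the mean value theorem [8, Prop. 2.6.5] and the upper semicontinuity of $\partial\Phi$, for almost every $\tau$ there is $V\in\partial\Phi(x+\tau h)$ with

$$\frac d{d\tau}\Phi_\tau(h)=-\tau^{-2}\big(\Phi(x+\tau h)-\Phi(x)-V\tau h\big).$$

Integration proves necessity in (b). Conversely, suppose that $\Phi$ is differentiable at $x+th$, where $\|h\|=1$. Divide the integral inequality by $t-s$ and let $s\uparrow t$. This gives the required bound for $V=D\Phi(x+th)$. Limits and convex combinations give it for all Clarke Jacobians. ∎

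### 2.2. Perturbation results for roots and symmetric matrices

A *real-rooted system* on an open set $\mathcal U$ consists of monic polynomials $p_u^1,\dots,p_u^b$, with degrees summing to $n$, whose coefficients are $C^\infty$ in $u\in\mathcal U$ and whose roots are all real. If $b=1$ we call it a *real-rooted family*. Examples are $\det(zI-X)$ and, more generally, $p(ze-u)/p(e)$ for a polynomial $p$ hyperbolic in direction $e$.

The vector $\lambda(u)\in\mathbb R^n$ lists the roots block by block, each block in nonincreasing order. It is continuous in $u$. Let $G$ be the group of permutations within the blocks, and put

$$K(u):=\operatorname{conv}\,G\lambda(u).$$

A $G$-invariant polynomial in $\lambda(u)$ is a polynomial in the coefficients, so it is smooth in $u$.

The next two lemmas are standard; compare [16, Lem. 3.2] and [13, Chaps. I–II]. We recall the arguments because we need uniform constants.

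**Lemma 2.3.** *Let the coefficients of a real-rooted family have $C^N(B_1)$-norm at most $A$, where $N\ge1$. Suppose that $\lambda_i(0)-\lambda_{i+1}(0)\ge\gamma>0$. Then, on some ball $B_\eta$, the monic factors with roots $\lambda_1,\dots,\lambda_i$ and $\lambda_{i+1},\dots,\lambda_n$ have smooth coefficients of $C^N$-norm at most $A'$. Here $\eta>0$ and $A'$ depend only on $n,N,A,\gamma$, and the number of parameters.*

*Proof.* Enclose either group of roots of $p_0$ in a rectangle of bounded length, at distance at least $\gamma/2$ from every root. On the rectangle $|p_0|\ge(\gamma/2)^n$, so $|p_u-p_0|\le|p_0|/2$ there for uniformly small $u$. By Rouché's theorem the number of enclosed roots is constant. Their power sums are $(2\pi\mathrm i)^{-1}\oint z^jp_u'(z)/p_u(z)\,dz$. Differentiate under the integral and use Newton's identities. ∎

**Lemma 2.4.** *For each $n\ge2$ there is $\eta\in(0,1)$ with the following property. Let $X$ be diagonal with nonincreasing entries, trace zero, and norm one. There are a decomposition $n=n_1+n_2$, with $n_1,n_2\ge1$, and a smooth map $\Psi$ from $\{Y:\|Y-X\|\le\eta\}$ to the block diagonal matrices $\mathcal S^{n_1}\oplus\mathcal S^{n_2}$ such that $\Psi(X)=X$, $\Psi(Y)$ is orthogonally similar to $Y$, and $\|D^j\Psi\|\le C(n,j)$ for all $j$.*

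*Proof.* Some gap $\lambda_{n_1}(X)-\lambda_{n_1+1}(X)$ is at least $n^{-3/2}$. By the resolvent integral, the spectral projection $\Pi(Y)$ for the first $n_1$ eigenvalues has uniformly bounded derivatives on a ball of uniform radius. Put

$$T=\Pi(Y)\Pi(X)+(I-\Pi(Y))(I-\Pi(X)),$$

and shrink the radius so that $\|T-I\|\le1/2$. Then $Q=T(T^TT)^{-1/2}$ is orthogonal and $Q\Pi(X)=\Pi(Y)Q$. Take $\Psi(Y)=Q^TYQ$. ∎

**Lemma 2.5** (see [6, 14, 15]). *We have $\|\lambda(X)-\lambda(Y)\|\le\|X-Y\|$. Let $f$ be symmetric and $C^2$, and put $g=\nabla f$ and $F=f\circ\lambda$. For orthogonal $U$,*

$$\nabla F(U\operatorname{Diag}[x]U^T)=U\operatorname{Diag}[g(x)]U^T.$$

*If $y$ has distinct entries, then $\nabla^2F(\operatorname{Diag}[y])[H]$ has diagonal $\nabla^2f(y)\operatorname{diag}[H]$ and off-diagonal entries $\mathcal A_{ij}H_{ij}$, where $\mathcal A_{ij}=(g_i(y)-g_j(y))/(y_i-y_j)$.*

## 3. $SC^k$ spectral functions

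The main result of this section is Proposition 3.3. The idea is that difference quotients of the roots again form a real-rooted system. Ordinary smoothness estimates for that system then yield semismoothness for the original one. We first prove the auxiliary estimates, which for matrices are classical.

**Lemma 3.1.** *Let $m\ge1$ and $N=\max\{m,n,2\}$. Consider a real-rooted system near $[-1,1]$ whose coefficients have $C^N[-1,1]$-norm at most $A$. Every $G$-invariant polynomial $f$ satisfies*

$$|(f\circ\lambda)^{(m)}(0)|\le C(n,m,A)\,\|f\|_{m,K(0)}.$$

*Proof.* We use downward induction on the number $b$ of blocks. If $b=n$, the chain rule suffices. Let $b<n$. By homogeneity we may assume $\|f\|_{m,K(0)}\le1$.

Let $c(t)$ be the average of $G\lambda(t)$, which is linear in the coefficients. The function $\sigma(t)=\|\lambda(t)-c(t)\|^2$ is polynomial in the coefficients, so its $C^2$-norm is at most some $C_0=C_0(n,A)\ge1$. Put $\delta=\sqrt{\sigma(0)}$ and $\epsilon=\delta/\sqrt{C_0}\le1$. Evaluating

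$$0\le\sigma(t)\le\delta^2+\sigma'(0)t+C_0t^2$$

at $t=\pm\epsilon$ gives Glaeser's inequality [11], $|\sigma'(0)|\le2\sqrt{C_0}\,\delta$. It also holds if $\delta=0$, since $0$ then minimizes $\sigma$. Translate each block so that $c(0)=0$, which changes $A$ by a bounded amount. We obtain

$$\|\lambda(t)\|\le\delta+C|t|\qquad(|t|\le1).\tag{2}$$

Let $T$ be the Taylor polynomial of $f$ of degree $m-1$ at $0\in K(0)$. It is invariant and has bounded coefficients, so $|(T\circ\lambda)^{(m)}(0)|\le C$. The remainder $g=f-T$ satisfies $\|D^jg(x)\|\le\|x\|^{m-j}$ on $K(0)$ for $j\le m$.

If $\delta=0$, then (2) gives $|g(\lambda(t))|\le C|t|^m+O(|t|^{m+1})$. Since $g\circ\lambda$ is smooth, the assertion follows.

If $\delta>0$, put $\tilde\lambda(t)=\lambda(\epsilon t)/\epsilon$ and $\tilde g(x)=\epsilon^{-m}g(\epsilon x)$. Then

$$(g\circ\lambda)^{(m)}(0)=(\tilde g\circ\tilde\lambda)^{(m)}(0),\qquad\|\tilde g\|_{m,K(0)/\epsilon}\le C.$$

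A coefficient $a(t)$ of degree $j$ in the roots becomes $\epsilon^{-j}a(\epsilon t)$. This is bounded on $[-1,1]$ by (2), and its $N$th derivative is bounded because $N\ge j$. By interpolation its $C^N$-norm is bounded.

Each block of $\tilde\lambda(0)$ has sum zero, and $\|\tilde\lambda(0)\|\ge1$. Hence some block contains a gap of at least $n^{-3/2}$. Split this block by Lemma 2.3 and rescale $[-\eta,\eta]$ to $[-1,1]$. The new system has $b+1$ blocks, its group is contained in $G$, and its orbit hull at $0$ is contained in $K(0)/\epsilon$. The induction hypothesis applied to $\tilde g$ completes the proof. ∎

**Lemma 3.2.** *Fix a real-rooted system on $\mathcal U$, a compact set $B\subset\mathcal U$, and $m\ge0$. There is $C$ such that the following hold for every open convex $G$-invariant set $\Omega\supseteq\lambda(B)$ and every $G$-invariant $f\in C^m(\Omega)$.*

(a) *$f\circ\lambda$ is $C^m$ on $\lambda^{-1}(\Omega)$, and $\|D^j(f\circ\lambda)(u)\|\le C\|f\|_{m,K(u)}$ for $u\in B$ and $j\le m$.*

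(b) *If $B$ is convex, $\|f\|_{m,\Omega}\le M$, and $D^mf$ is $M$-Lipschitz, then $D^m(f\circ\lambda)$ is $CM$-Lipschitz on $B$.*

*Proof.* For polynomials, the estimate in (a) follows from Lemma 3.1, applied on segments of a fixed small length through $u$, and polarization. For general $f$, take a closed ball $B'\subset\lambda^{-1}(\Omega)$. The set $K'=\operatorname{conv}G\lambda(B')$ is a compact subset of $\Omega$. Polynomial approximation and averaging over $G$ give invariant polynomials $f_\nu$ with $\|f_\nu-f\|_{m,K'}\to0$. The polynomial estimate shows that $f_\nu\circ\lambda$ is Cauchy in $C^m(B')$. Passing to the limit proves (a).

For (b), mollify $f$ with radial kernels. On slightly smaller convex invariant domains, the resulting functions $f_\epsilon$ have $C^{m+1}$-norm at most $M$. They converge to $f$ in $C^m$ on compact sets. Apply (a) to $f_\epsilon$ with order $m+1$, and to $f_\epsilon-f$ with order $m$. ∎

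For matrices and symmetric polynomials $f$, we recover the estimate

$$\|D^m(f\circ\lambda)(X)\|\le C(n,m)\max_{x\in K(X)}\|D^mf(x)\|;\tag{3}$$

compare [12, (13)]. Indeed, scale so that $\|X\|\le1$ and subtract the Taylor polynomial of degree $m-1$ at the barycenter of $K(X)$. Its spectral function is a polynomial of degree less than $m$, so Lemma 3.2(a) gives (3).

**Proposition 3.3.** *Let $k\ge0$, let $f$ be symmetric, let $\lambda$ be the root vector of a real-rooted family, and put $F=f\circ\lambda$.*

(a) *Suppose that $f$ is $LC^k$ near $\lambda(\bar u)$. Then $F$ is $LC^k$ near $\bar u$. If $D^kf$ is directionally differentiable, semismooth, or $\rho$-order semismooth at $\lambda(\bar u)$, then $D^kF$ is, respectively, directionally differentiable, semismooth, or $\min\{1,\rho\}$-order semismooth at $\bar u$.*

(b) *For the eigenvalues of symmetric matrices, $F$ is $SC^k$ if and only if $f$ is. The equivalence also holds for semismoothness of the $k$th derivatives at $X$ and $\lambda(X)$, and for their $\rho$-order semismoothness when $0<\rho\le1$.*

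*Proof.* (a) Take $\bar u=0$. By Lemma 2.3 we may replace the family near $0$ by a system with the same root vector, in which each $p_0^i$ has only one distinct root. Translate each block so that $\lambda(0)=0$. Now $f$ is $G$-invariant and $LC^k$ on a ball about $0$, so $F$ is $LC^k$ near $0$ by Lemma 3.2.

Subtract from $f$ its Taylor polynomial of degree $k$ at $0$. This changes $D^kf$ by a constant and $F$ by a $C^\infty$ function, so it affects neither the hypotheses nor the conclusions. Thus $D^jf(0)=0$ for $j\le k$.

The function $\|\lambda(u)\|^2$ is smooth, nonnegative, and zero at $0$. Hence $\lambda(u)=O(\|u\|)$. It follows that $F(u)=O(\|u\|^{k+1})$ and $D^kF(0)=0$. It also follows that a coefficient $a$ of degree $j$ in the roots is $O(\|u\|^j)$. Therefore

$$t^{-j}a(tw)=\int_0^1\frac{(1-\theta)^{j-1}}{(j-1)!}\,D^ja(\theta tw)[w,\dots,w]\,d\theta$$

extends smoothly across $t=0$. The polynomials with these coefficients are real-rooted for $t\ne0$, and by continuity for $t=0$. They form a real-rooted system near $B=[0,t_0]\times B_1$ for some $t_0>0$. Its root vector satisfies

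$$\mu(t,w)=\lambda(tw)/t\qquad(t>0).$$

Choose an open ball $\Omega\supset\mu(B)$ about $0$, of radius $R$. For small $t>0$ put

$$f_t(x)=t^{-k-1}f(tx),\qquad F_t(w)=t^{-k-1}F(tw)=f_t(\mu(t,w)).$$

Then $D^kf_t$ and $D^kF_t$ are the difference quotients of $D^kf$ and $D^kF$ at $0$. All derivatives of $f_t$ of order at most $k$ vanish at $0$. Hence $\|f_t\|_{k,\Omega}$ and the Lipschitz constant of $D^kf_t$ on $\Omega$ are bounded independently of $t$, and

$$\|f_t-f_s\|_{k,\Omega}\le C\Delta_{D^kf}(Rs,Rt).$$

Write

$$F_t-F_s=(f_t-f_s)\circ\mu(t,\cdot)+\big[f_s\circ\mu(t,\cdot)-f_s\circ\mu(s,\cdot)\big].$$

Apply Lemma 3.2 to the system $\mu$, using part (a) for the first term and part (b) for the second. For small $0<s<t$ this gives

$$\Delta_{D^kF}(s,t)\le C\Delta_{D^kf}(Rs,Rt)+C(t-s).\tag{4}$$

Directional differentiability now follows from Lemma 2.2(a). If $D^kf$ satisfies the bound of Lemma 2.2(b) near $0$ with a function $\omega$, then by (4) $D^kF$ satisfies it with $C(\omega(R\tau)+\tau)$, where $C$ does not depend on $\omega$. Taking arbitrarily small constants for $\omega$ proves semismoothness. Taking $\omega(\tau)=M\tau^\rho$ proves the assertion about the order.

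(b) Only necessity remains. Write $X=Q\operatorname{Diag}[\lambda(X)]Q^T$ and $Jh=Q\operatorname{Diag}[h]Q^T$. The map $J$ is a linear isometry, and $f(\lambda(X)+h)=F(X+Jh)$. So $f$ inherits the $LC^k$ property, and

$$\Delta_{D^kf}(s,t)\le\Delta_{D^kF}(s,t).\tag{5}$$

Lemma 2.2 finishes the proof. ∎

## 4. Semismoothness constants of spectral functions

The preceding proof begins by separating all distinct roots, so its constants depend on the gaps. We now remove this dependence for matrices. By symmetry, a semismoothness inequality at $x$ also holds at every $Px$. Comparing these inequalities controls $D^{k+1}f$ in the directions $x-Px$, and this compensates for division by small gaps.

We first work with polynomials. Fix $k\ge0$ and $R>0$. For a polynomial $u$, a point $a\in B_R$, and $\tau>0$, define

$$\mathcal R_au(z):=D^ku(z)-D^ku(a)-D^{k+1}u(z)[z-a],\qquad
[u]_{a,\tau}:=\max_{z\in B_R}\frac{\|\mathcal R_au(z)\|}{\tau^2+\|z-a\|^2}.$$

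The term $\tau^2$ makes this seminorm stable under approximation. We use three immediate properties.

- $\mathcal R_a$ annihilates polynomials of degree at most $k+1$.
- The seminorm is unchanged if $u$ is replaced by $\delta^{-k-2}u(\delta\,\cdot)$ and $a,\tau,R$ are divided by $\delta$.
- The seminorm is nonincreasing in $\tau$.

By the last property and homogeneity, an estimate $[F]_{A,\tau}\le C[f]_{a,\tau}$ follows once we know, for all $\tau>0$, that

$$[f]_{a,\tau}\le1,\quad Z\in B_R,\quad\|Z-A\|\le\tau\quad\Longrightarrow\quad\|\mathcal R_AF(Z)\|\le C\tau^2.\tag{6}$$

Indeed, for general $Z$ one applies (6) with $\max\{\tau,\|Z-A\|\}$ in place of $\tau$.

**Lemma 4.1.** *Let $E$ be a Euclidean space and let $f$ be a polynomial on $\mathbb R^n\times E$ that is symmetric in the first variable. Define its lift by $F(X,q)=f(\lambda(X),q)$. For $A=(X,q)\in B_R$ and $a=(\lambda(X),q)$,*

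$$[F]_{A,\tau}\le C\,[f]_{a,\tau},$$

*where $C$ depends only on $n$, $k$, and $\dim E$.*

*Proof.* The lift of a symmetric polynomial is a polynomial of no greater degree. We use induction on $n$, simultaneously for all $E$. The case $n=1$ is trivial. For $n\ge2$ we prove (6).

Split off the multiples of $(1,\dots,1)$ and of $I$, and regard them as one more parameter. The first variables of $f$ and $F$ then range over the zero-sum vectors $\mathbb R_0^n$ and the traceless matrices $\mathcal S_0^n$. We write $D_x$ and $D_X$ for derivatives along these subspaces. In the new coordinates let $a=(x,q)$ and $A=(X,q)$, and put

$$o=(0,q),\qquad\delta=\|x\|=\|X\|.$$

We may assume $X=\operatorname{Diag}[x]$. Subtracting the Taylor polynomial of $f$ of degree $k+1$ at $o$ changes neither residual. Thus we may also assume that the derivatives of $f$, and hence of $F$, vanish at $o$ up to order $k+1$.

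*Step 1: consequences of symmetry.* For $a_P=(Px,q)$ we have $[f]_{a_P,\tau}\le1$ and

$$\mathcal R_{a_P}f(z)=\mathcal R_of(z)-D^kf(a_P)+D^{k+1}f(z)[(Px,0)].$$

Taking $z=o$ gives $\|D^kf(a_P)\|\le\tau^2+\delta^2$. Consequently, on $B_R$,

$$\|\mathcal R_of(z)+D^{k+1}f(z)[(Px,0)]\|\le C(\tau^2+\delta^2+\|z-o\|^2).$$

Since $\sum_PPx=0$, averaging over $P$ bounds the first term on the left, and therefore also the second. The differences $Px-P'x$ include all the vectors $(x_1-x_n)(e_i-e_j)$, and $x_1-x_n\ge\delta/\sqrt n$. Hence

$$\|\mathcal R_of(z)\|+\delta\|D_xD^kf(z)\|\le C(\tau^2+\delta^2+\|z-o\|^2).\tag{7}$$

We have $\mathcal R_of=D^k\tilde f$ for the symmetric polynomial $\tilde f(z)=(k+1)f(z)-Df(z)[z-o]$. Positive dilations about $o$ commute with lifting, so the lift $\tilde F$ of $\tilde f$ satisfies $D^k\tilde F=\mathcal R_oF$.

Estimate (3) applies to symmetric polynomials on $\mathbb R_0^n$, by composition with the orthogonal projection onto $\mathbb R_0^n$. Applied to parameter derivatives, it bounds each mixed derivative of a lift at $Z=(Y,p)$ by the mixed derivatives of the same type on $K(Y)\times\{p\}$. That set lies in $B_R$ and within distance $\|Z-o\|$ of $o$. Using this for $\tilde f$ and for $f$, we obtain from (7)

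$$\|\mathcal R_oF(Z)\|+\delta\|D_XD^kF(Z)\|\le C(\tau^2+\delta^2+\|Z-o\|^2)\qquad(Z\in B_R).\tag{8}$$

Now fix $Z\in B_R$ with $\|Z-A\|\le\tau$, and let $\eta$ be the constant of Lemma 2.4.

*Step 2: the case $\tau\ge\eta\delta$.* We have

$$\mathcal R_AF(Z)=\mathcal R_oF(Z)+D^{k+1}F(Z)[(X,0)]-\int_0^1D^{k+1}F(tX,q)[(X,0)]\,dt.$$

All the points involved are within $\tau+\delta\le C\tau$ of $o$. By (8), each term has norm at most $C\tau^2$.

*Step 3: the case $\tau<\eta\delta$.* Rescale so that $\delta=1$. From (8) and integration along segments starting at $o$,

$$\|D_XD^jF(Z')\|\le C\qquad(0\le j\le k,\ Z'\in B_R,\ \|Z'-o\|\le2).\tag{9}$$

Take $\Psi,n_1,n_2$ from Lemma 2.4, and let $F_1$ be the restriction of $F$ to block diagonal matrices. In the original coordinates, $F_1$ is obtained from $f$ by lifting one block and then the other, each time treating the remaining variables as parameters. Two applications of the induction hypothesis give

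$$[F_1]_{A,\tau}\le C.\tag{10}$$

Put $\Theta(Y,p)=(\Psi(Y),p)$ and $J=D\Theta(A)$. Then $F=F_1\circ\Theta$ on the $\eta$-ball about $A$. The map $\Theta$ fixes $A$ and preserves both the norm and the distance to $o$. Moreover, $D\Theta-J$ and all higher derivatives of $\Theta$ take values in $\mathcal S_0^n\times\{0\}$. By the chain rule,

$$D^kF=(D^kF_1\circ\Theta)[J\,\cdot,\dots,J\,\cdot]+S,\tag{11}$$

where, in orthonormal coordinates, every entry of $S$ is a sum of boundedly many products $\alpha\beta$ of the following form.

- $\alpha$ is a partial derivative of $F_1$ of order $j$, with $1\le j\le k$, composed with $\Theta$. At least one of the differentiations is along $\mathcal S_0^n$.
- $\beta$ has bounded $C^2$-norm, and $\beta(A)=0$ if $j=k$.

Put $h=Z-A$. If $j<k$, then by (9) the second derivative of $\alpha\beta$ is bounded on the segment $[A,Z]$. Its contribution to $\mathcal R_AF(Z)$ is therefore at most $C\|h\|^2$. If $j=k$, then $\alpha$ and $D\alpha$ are bounded by (9), and the contribution is

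$$\alpha(Z)\big(\beta(Z)-D\beta(Z)h\big)-\beta(Z)D\alpha(Z)h.$$

Its size is again at most $C\|h\|^2$, because $\beta(A)=0$.

The first term of (11) contributes

$$\big(\mathcal R_AF_1(\Theta(Z))+D^{k+1}F_1(\Theta(Z))[v]\big)[J\,\cdot,\dots,J\,\cdot],\qquad v=\Theta(Z)-A-D\Theta(Z)h.$$

Here $\|\Theta(Z)-A\|\le C\tau$, $\|v\|\le C\tau^2$, and $v\in\mathcal S_0^n\times\{0\}$. By (9) and (10) this contribution has norm at most $C\tau^2$. This proves (6). ∎

For the gradient we can avoid induction and obtain the correct dependence on $n$.

**Lemma 4.2.** *For $k=1$ and $E=\{0\}$, Lemma 4.1 holds with constant $C\sqrt n$, where $C$ is absolute.*

*Proof.* All constants in this proof are absolute. We prove (6), rescaled so that $\tau=1$. Put $x=\lambda(X)$, $g=\nabla f$, $\Gamma=g(x)$, and $B(z)=\nabla^2f(z)$. By symmetry,

$$\|g(z)-P\Gamma-B(z)(z-Px)\|\le1+\|z-Px\|^2\qquad(z\in B_R,\ P\in\mathcal P).\tag{12}$$

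Let $Y\in B_R$ and $\|Y-X\|\le1$. By continuity and orthogonal invariance we may assume $Y=\operatorname{Diag}[y]$ with $y_1>\dots>y_n$. Then $\|y-x\|\le1$. Write $X=U\operatorname{Diag}[x]U^T$ with $U$ orthogonal. We must bound

$$T:=\nabla F(Y)-\nabla F(X)-\nabla^2F(Y)[Y-X].$$

*The diagonal.* By Birkhoff's theorem, the doubly stochastic matrix $(U_{il}^2)$ is a convex combination $\sum_P\theta_PP$. Lemma 2.5 gives

$$\operatorname{diag}[T]=\sum_P\theta_P\big(g(y)-P\Gamma-B(y)(y-Px)\big).$$

Since $\sum_P\theta_P\|y-Px\|^2=\|Y-X\|^2$, inequality (12) yields $\|\operatorname{diag}[T]\|\le2$.

*The off-diagonal coefficients.* Put

$$\phi_i^\alpha(l)=\Gamma_l-\Gamma_i-\alpha(x_l-x_i),\qquad d_{il}=1+|x_i-x_l|.$$

For $i\ne j$, Lemma 2.5 and the orthogonality of the rows of $U$ give

$$T_{ij}=-\sum_lU_{il}U_{jl}\,\phi_i^{\mathcal A_{ij}}(l).\tag{13}$$

We claim that

$$|\phi_i^{\mathcal A_{ij}}(l)|\le Cd_{il}d_{jl}.\tag{14}$$

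Write $e_{il}=e_i-e_l$. Comparing (12) for the identity and for the transposition of $i$ and $l$, we get

$$\|(\Gamma_i-\Gamma_l)e_{il}-(x_i-x_l)B(z)e_{il}\|\le C(d_{il}^2+\|z-x\|^2).\tag{15}$$

Note that $\langle e_{ij},e_{il}\rangle\in\{1,2\}$ for $l\ne i$, while $\phi_i^\alpha(i)=0$.

Suppose first that $|x_i-x_j|<3$. Let $\bar B$ be the mean of $B$ over the segment joining $y$ to the vector obtained by exchanging $y_i$ and $y_j$. This segment lies within a bounded distance of $x$. The matrix $\bar B$ is symmetric and satisfies $\bar Be_{ij}=\mathcal A_{ij}e_{ij}$. Average (15) over the segment and take the inner product with $e_{ij}$. This gives $|\phi_i^{\mathcal A_{ij}}(l)|\le Cd_{il}^2$, and (14) follows from $d_{il}\le4d_{jl}$.

Suppose next that $\gamma:=|x_i-x_j|\ge3$, and put $\beta=(\Gamma_i-\Gamma_j)/(x_i-x_j)$. By (15) with $l=j$,

$$\|(B(z)-\beta I)e_{ij}\|\le C\gamma\qquad(z\in[x,y]).\tag{16}$$

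The vector on the left is the gradient of $g_i(z)-g_j(z)-\beta(z_i-z_j)$, a function that vanishes at $x$. Since $|y_i-y_j|\ge\gamma-\sqrt2\ge\gamma/2$, we conclude that $|\mathcal A_{ij}-\beta|\le C$.

Now take the inner product of (15) at $z=x$ with $e_{ij}$, and use (16). This gives

$$|\phi_i^\beta(l)|\le Cd_{il}(d_{il}+\gamma).$$

Because $\phi_i^\beta=\phi_j^\beta$, the same bound holds with $d_{jl}$ in place of $d_{il}$. Use the smaller of the two, together with $\gamma\le d_{il}+d_{jl}$, to get $|\phi_i^\beta(l)|\le Cd_{il}d_{jl}$. Replacing $\beta$ by $\mathcal A_{ij}$ costs at most $Cd_{il}$. This proves (14).

*Summation.* Define $w_i\ge0$ by $w_i^2=\sum_lU_{il}^2(x_l-x_i)^2$. Then

$$\sum_iw_i^2=\|X-\operatorname{Diag}[x]\|^2\le4.$$

Let $T'_{ij}$ consist of the terms of (13) with $|x_i-x_j|<3$ and $|x_l-x_i|<1$, and let $T''_{ij}$ consist of the others. For those other terms, $s=|x_l-x_i|$ and $t=|x_l-x_j|$ satisfy $s+t\ge1$, so $d_{il}d_{jl}\le2s+2t+st$. By (14) and the Cauchy–Schwarz inequality,

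$$|T''_{ij}|\le C(w_i+w_j+w_iw_j),\qquad\text{hence}\qquad\sum_{i\ne j}|T''_{ij}|^2\le Cn.$$

Finally, fix $i$, and let $\alpha_-$ and $\alpha_+$ be the least and greatest values of $\mathcal A_{ij}$ over those $j\ne i$ with $|x_i-x_j|<3$. If there are no such $j$, row $i$ of $T'$ is zero. By (14), the two matrices

$$M^\pm=U\operatorname{Diag}\big[\big(\phi_i^{\alpha_\pm}(l)\,\mathbf 1_{|x_l-x_i|<1}\big)_l\big]U^T$$

have spectral norm at most $C$. Since $\phi_i^\alpha$ is affine in $\alpha$, we have $|T'_{ij}|\le\max\{|M^-_{ij}|,|M^+_{ij}|\}$. Therefore $\sum_{j\ne i}|T'_{ij}|^2\le C$. Summing over $i$ and collecting the estimates gives $\|T\|^2\le Cn$. ∎

We can now prove the quantitative result.

**Proposition 4.3.** *For $n\ge1$ and $k\ge0$ there is a finite constant $\kappa(n,k)$ such that the following hold for every symmetric $LC^k$ function $f$ on $\mathbb R^n$ and every $X\in\mathcal S^n$. Put $x=\lambda(X)$ and $F=f\circ\lambda$.*

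(a) *Let $\varphi:(0,\infty)\to[0,\infty)$ be nondecreasing, with $\varphi(t)/t^2$ nonincreasing. If $r_{D^kf}(x,y)\le\varphi(\|y-x\|)$ for all $y\ne x$, then*

$$r_{D^kF}(X,Y)\le\kappa(n,k)\,\varphi(\|Y-X\|)\qquad\text{for all }Y\ne X.$$

(b) *The inequalities* (1) *hold for $0<\rho\le1$.*

(c) *One can take $\kappa(n,1)=C\sqrt n$ with an absolute constant $C$.*

*Proof.* Fix $Y\ne X$ and $R>\max\{\|X\|,\|Y\|\}$. Put $\tau=\|Y-X\|$ and $M=\varphi(\tau)/\tau^2$. The assumptions on $\varphi$ give $\varphi(t)\le M(\tau^2+t^2)$ for all $t>0$.

Let $\Phi=D^kf$, and let $f_\epsilon$ be the mollification of $f$ by a nonnegative radial kernel supported in $B_\epsilon$. Then $\mathcal R_xf_\epsilon(z)$ is an average, over $\|w\|\le\epsilon$, of

$$\Phi(z-w)-\Phi(x-w)-D\Phi(z-w)(z-x).$$

By local Lipschitz continuity, this has norm at most $r_\Phi(x,z-w)+O(\epsilon)$, uniformly for $z\in B_R$. Approximate each $f_\epsilon$ in $C^{k+1}(B_R)$ by symmetric polynomials. We obtain symmetric polynomials $f_\nu$ with

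$$\|f_\nu-f\|_{k,B_R}\to0,\qquad\limsup_\nu\,[f_\nu]_{x,\tau}\le M.$$

By Lemma 3.2, $f_\nu\circ\lambda\to F$ in $C^k(B_R)$, and $D^kF$ is Lipschitz on $B_R$. Hence $\mathcal R_X(f_\nu\circ\lambda)\to\mathcal R_XF$ as distributions in the interior of $B_R$. With $C$ the constant of Lemma 4.1, it follows that

$$\|\mathcal R_XF(Z)\|\le CM(\tau^2+\|Z-X\|^2)\qquad\text{for almost every }Z\in B_R.$$

As noted in section 2.1, the same bound holds for $r_{D^kF}(X,Z)$ at every interior point. Taking $Z=Y$ proves (a) with $\kappa=2C$. Using Lemma 4.2 instead proves (c).

The upper bound in (b) is (a) for multiples of $t^{1+\rho}$. The lower bound follows from (5) and Lemma 2.2(b) with $t_0=\infty$. ∎

*Remark.* The hypothesis in (a) concerns all $y$, but it is easily obtained from local information. Suppose that $D^kf$ is $L$-Lipschitz and that $r_{D^kf}(x,y)\le M\|y-x\|^{1+\rho}$ for $\|y-x\|<t_0$. Since $r_{D^kf}(x,y)\le2L\|y-x\|$ always holds,

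$$\operatorname{ss}_\rho D^kf(x)\le\max\{M,\,2L/t_0^\rho\}.\tag{17}$$

## 5. Examples

Our first example shows that the factor $\sqrt n$ is necessary, even for smooth functions.

**Proposition 5.1.** *For each $k\ge1$ there is $c_k>0$ with the following property. For all $n\ge3$ and $0<\rho\le1$, there are a symmetric $f\in C_c^\infty(\mathbb R^n)$ and $X\in\mathcal S^n$ such that*

$$\operatorname{ss}_\rho D^kf(\lambda(X))\le1,\qquad\operatorname{ss}_\rho D^k(f\circ\lambda)(X)\ge c_k\sqrt n.$$

*Proof.* We use $N=\lfloor(n-1)/2\rfloor$ pairs of eigenvalues at widely separated scales. At each point, $D^{k+1}f$ will essentially involve only one pair, whereas a rotation of the matrix involves all of them.

Let $c\in\mathbb R^n$ be nonincreasing, with $c_n=0$, $c_{2j-1}=c_{2j}$ for $j\le N$, and all other consecutive gaps equal to $\Lambda=6+N^{1/(2\rho)}$. Put

$$\pi_jz=\big((z_{2j-1}-z_{2j})/\sqrt2,\ z_n\big)\in\mathbb R^2.$$

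Choose $\eta,\psi\in C_c^\infty(\mathbb R^2)$, even in the first variable and depending only on $k$, as follows. We require $0\le\eta\le1$, $\eta=1$ near $(\pm1,0)$, and $\operatorname{supp}\eta\subset\{(r,s):r\ne0\}$. On a neighborhood of $\operatorname{supp}\eta$ we require $\psi(r,s)=|r|s^{k-1}$. Then

$$\eta\,D^{k+1}\psi=0.\tag{18}$$

Let $a=\max\|D^{k+1}\psi\|$. Let $\chi$ be a smooth radial function supported in $B_1$, with $0\le\chi\le1$ and $\chi=1$ near $0$. For $\|z-c\|\le1$ define

$$f(z)=\chi(z-c)\sum_{j=1}^N\epsilon^{j(k+1)}\,\psi(\epsilon^{-j}\pi_jz)\prod_{i<j}\eta(\epsilon^{-i}\pi_iz).$$

This is invariant under the permutations fixing $c$. Extend it symmetrically to the disjoint unit balls about the points of $\mathcal Pc$, and by zero elsewhere.

Let $\epsilon\downarrow0$ with $n,k,\rho$ fixed. In the $j$th summand, differentiating the factor with $\psi$ costs $\epsilon^{-j}$, and differentiating any other factor costs $O(\epsilon^{1-j})$. Thus, uniformly for $\|z-c\|\le1$, we have $D^kf(z)=O(\epsilon)$ and

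$$D^{k+1}f(z)=\chi(z-c)\sum_jD^{k+1}\psi(\epsilon^{-j}\pi_jz)[\pi_j\,\cdot,\dots,\pi_j\,\cdot]\prod_{i<j}\eta(\epsilon^{-i}\pi_iz)+O(\epsilon).\tag{19}$$

By (18), at most one summand of (19) is nonzero at any point. If it is the $j$th, then $\pi_jz=O(\epsilon)$.

Define

$$H=\frac1{\sqrt{2N}}\sum_{j=1}^N(e_{2j-1}e_{2j}^T+e_{2j}e_{2j-1}^T),\qquad X=\operatorname{Diag}[c+2e_1+2e_2]+H,\qquad x=\lambda(X).$$

Then $\|H\|=1$, $\|x-c\|=3$, and $\pi_jx=(N^{-1/2},0)$. In particular, $f$ vanishes near $x$. By symmetry, to bound $\operatorname{ss}_\rho D^kf(x)$ it suffices to bound $r_{D^kf}(Px,z)$ for $\|z-c\|\le1$ and $P\in\mathcal P$.

If $Pc=c$, then $\|z-Px\|\ge2$ and $\|\pi_jPx\|=N^{-1/2}$, so (19) bounds this residual by $aN^{-1/2}+O(\epsilon)$. If $Pc\ne c$, the residual is at most $a\|z-Px\|+O(\epsilon)$, and $\|z-Px\|^\rho\ge(\Lambda-4)^\rho\ge\sqrt N$. Hence, for small $\epsilon$,

$$\operatorname{ss}_\rho D^kf(x)\le2aN^{-1/2}.\tag{20}$$

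Now let

$$Y=\operatorname{Diag}\Big[c+2^{-1/2}\sum_j\epsilon^j(e_{2j-1}-e_{2j})\Big],$$

so that $\|Y-X\|\le4$ for small $\epsilon$. Consider block diagonal matrices $W$ near $Y$, with $N$ blocks of size two followed by blocks of size one. If $W_j^0$ is the traceless part of the $j$th block, then

$$F(W)=W_{nn}^{k-1}\sum_{j=1}^N\epsilon^j\|W_j^0\|.$$

Since $\|Y_j^0\|=\epsilon^j$, the Hessian of $\epsilon^j\|\cdot\|$ at $Y_j^0$ is the orthogonal projection onto the off-diagonal part. Put $E=e_ne_n^T$. With $k-1$ copies of $E$, we obtain

$$D^kF(Y)[H,E,\dots,E]=0,\qquad D^{k+1}F(Y)[Y-X,H,E,\dots,E]=-(k-1)!.$$

Also $D^kF(X)=0$. Therefore $r_{D^kF}(X,Y)\ge1$, and $\operatorname{ss}_\rho D^kF(X)\ge1/16$. In view of (20), multiplying $f$ by $\sqrt N/(2a)$ proves the proposition. ∎

Thus the best factor in (1) has exact order $\sqrt n$ for $k=1$. Whether it is $O(\sqrt n)$ for each fixed $k\ge2$ is left open.

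The restriction $\rho\le1$ is necessary for every $k$. Let $n=2$, and let $f$ be a smooth symmetric function equal to $|x_1-x_2|$ near $(1,-1)$. Near that point $f$ is linear, so $D^kf$ is semismooth of every order there. Near $X=\operatorname{Diag}[1,-1]$, the function $F$ is $\sqrt2$ times the norm of the traceless part. We have $D^{k+2}F(X)\ne0$, since otherwise homogeneity and rotation invariance would make the Euclidean norm of the plane a polynomial. The residual is $-\frac12D^{k+2}F(X)[H,H]+O(\|H\|^3)$, so $D^kF$ is not semismooth of any order greater than one at $X$. The same example shows that the constants in (1) cannot be replaced by their limits over shrinking neighborhoods when $\rho=1$.

Finally, for $1\le m\le n$ consider

$$f(x)=\sum_{|I|=m}\Big(\max\Big\{0,\sum_{i\in I}x_i\Big\}\Big)^{k+1}.$$

Its spectral function vanishes exactly when the sum of the $m$ largest eigenvalues is nonpositive. The case $m=n$, $k=1$ is the example of [17]. Since $D^kf$ is piecewise linear, Proposition 3.3 shows that $D^k(f\circ\lambda)$ is strongly semismooth for every real-rooted family.

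For matrices, let $\theta$ be the least nonzero value of $|\sum_{i\in I}\lambda_i(X)|$ over $|I|=m$, with $\theta=\infty$ if there is none. The residual of $D^kf$ vanishes at distances less than $\theta/\sqrt m$ from $\lambda(X)$. By (17) and Proposition 4.3,

$$r_{D^kF}(X,Y)\le\frac{C(n,k)}\theta\,\|Y-X\|^2\qquad\text{for all }Y\in\mathcal S^n,$$

however close the eigenvalues of $X$ are to one another.

## References

[1] D. Alekseevsky, A. Kriegl, M. Losik, and P. W. Michor, *Choosing roots of polynomials smoothly*, Israel J. Math., 105 (1998), pp. 203–233.

[2] J. M. Ball, *Differentiability properties of symmetric and isotropic functions*, Duke Math. J., 51 (1984), pp. 699–728.

[3] H. H. Bauschke, O. Güler, A. S. Lewis, and H. S. Sendov, *Hyperbolic polynomials and convex analysis*, Canad. J. Math., 53 (2001), pp. 470–488.

[4] J. Bolte, A. Daniilidis, and A. S. Lewis, *Tame functions are semismooth*, Math. Program., 117 (2009), pp. 5–19.

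[5] M. D. Bronshtein, *Smoothness of roots of polynomials depending on parameters*, Siberian Math. J., 20 (1979), pp. 347–352.

[6] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[7] X. Chen, H. Qi, and P. Tseng, *Analysis of nonsmooth symmetric-matrix-valued functions with applications to semidefinite complementarity problems*, SIAM J. Optim., 13 (2003), pp. 960–985.

[8] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[9] C. Ding, E. Sarabi, and S. Wang, *Twice epi-differentiability of spectral functions and its applications*, arXiv:2602.05357, 2026.

[10] C. Ding, D. Sun, J. Sun, and K.-C. Toh, *Spectral operators of matrices: Semismoothness and characterizations of the generalized Jacobian*, SIAM J. Optim., 30 (2020), pp. 630–659.

[11] G. Glaeser, *Racine carrée d'une fonction différentiable*, Ann. Inst. Fourier, 13 (1963), pp. 203–210.

[12] Y. Grabovsky, O. Hijab, and I. Rivin, *Differentiability of functions of matrices*, arXiv:math/0310086, 2003.

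[13] T. Kato, *Perturbation Theory for Linear Operators*, Springer, Berlin, 1984.

[14] A. S. Lewis, *Derivatives of spectral functions*, Math. Oper. Res., 21 (1996), pp. 576–588.

[15] A. S. Lewis and H. S. Sendov, *Twice differentiable spectral functions*, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 368–386.

[16] A. Parusiński and A. Rainer, *A new proof of Bronshtein's theorem*, J. Hyperbolic Differ. Equ., 12 (2015), pp. 671–688; arXiv:1309.2150.

[17] H. Qi and X. Yang, *Semismoothness of spectral functions*, SIAM J. Matrix Anal. Appl., 25 (2004), pp. 766–783.

[18] H. S. Sendov, *The higher-order derivatives of spectral functions*, Linear Algebra Appl., 424 (2007), pp. 240–281.

[19] M. Šilhavý, *Differentiability properties of isotropic functions*, Duke Math. J., 104 (2000), pp. 367–373.

[20] D. Sun and J. Sun, *Strong semismoothness of eigenvalues of symmetric matrices and its application to inverse eigenvalue problems*, SIAM J. Numer. Anal., 40 (2003), pp. 2352–2367.

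[21] D. Sun and J. Sun, *Löwner's operator and spectral functions in Euclidean Jordan algebras*, Math. Oper. Res., 33 (2008), pp. 421–445.

[22] J. Sylvester, *On the differentiability of O(n) invariant functions of symmetric matrices*, Duke Math. J., 52 (1985), pp. 475–483.
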